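\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\newcommand{\0}{\mathbb{0}}
\newcommand{\1}{\mathbb{1}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Minimizing maximum lateness in\\ two-stage projects: a short proof by cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of choosing start times for $n$ workers and due dates for $m$ tasks so as to minimize the maximum lateness in one project and, subject to this, in a second one. Krivulin and Sergeev solved it in terms of tropical algebra, giving a feasibility criterion, the optimal value and all optimal schedules. We give a short self-contained proof of their theorem. It rests on one observation: the summands in their formulas describe closed walks in a single digraph, and every cycle is among these walks. We also identify a degenerate case that has to be excluded from the original statement, and reduce the bound on the cost of the solution from $O(m^{2}n^{2}\max(m,n))$ to $O(mn\min(m,n))$ operations.
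\end{abstract}

\section{Introduction}

A basic task of project scheduling is to fix the times of activities so that given time lags and deadlines are respected and a criterion such as lateness is as small as possible \cite{NSZ}. When only time is involved, linear programming will usually produce an optimal schedule. Tropical algebra \cite{BCOQ,Butkovic} can often do more, and express the optimal value and the whole set of optimal schedules by closed formulas \cite{Krivulin14,Krivulin17}.

Krivulin and Sergeev \cite{KS} obtained such formulas for a problem with two lateness objectives taken in lexicographic order. Following the method of \cite{Krivulin14}, they bound the objective by a parameter and apply the known solution of a double vector inequality to a skew block diagonal matrix. They then compute the trace function and the Kleene star of this matrix, expand both by binomial identities, and solve four families of inequalities for the parameter. We know of no other proof of their theorem.

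A different way to treat time lags comes from graph theory. A system of difference constraints is solvable exactly when its digraph has no cycle of positive weight, and heaviest paths then provide a solution. This fact goes back at least to Gallai \cite{Gallai}; see \cite[Section~8.2]{Schrijver}. Representing release times and deadlines by arcs at an extra node is standard for project networks \cite{NSZ}, and the link between parametric constraints and optimal cycle ratios is classical as well \cite{Lawler}. In tropical optimization, the work closest to ours is that of Parsons, Sergeev and Wang \cite{PSW}. They use parametric mean-payoff games to reprove a formula of Krivulin for a pseudolinear objective, and develop algorithms for pseudoquadratic objectives.

In this paper, we use these classical ideas to prove the main theorem of \cite{KS}, with the same formulas and over the same semifields. Our contribution is the observation that these formulas already list the cycles of the digraph of constraints, so that nothing has to be computed. The four sums in the optimal value correspond to four kinds of cycles. The summation limit $\min(m,n)$ appears because a cycle meets each worker and each task at most once. The proof uses no outside results. One clause of the original theorem, that the optimal value is never the tropical zero, can fail when release times are absent. We give a counterexample and prove the theorem in all cases in which it is true.

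Section~\ref{s:scheduling} states the scheduling problem. Section~\ref{s:algebra} fixes the notation and proves the one fact about digraphs that we need. The main result is Theorem~\ref{T:main} in Section~\ref{s:solution}. Section~\ref{s:complexity}, which the proof does not use, deals with computational complexity.

\section{Project scheduling problem}
\label{s:scheduling}

We recall the model of \cite{KS}. Worker $j=1,\ldots,n$ starts at time $x_{j}$, and task $i=1,\ldots,m$ is due at time $y_{i}$. In the first project, task $i$ is completed at time $\max_{j}(c_{ij}+x_{j})$, and its due date may exceed $x_{j}$ by at most $d_{ij}$. With bounds on all variables, the first-stage problem is
\begin{equation*}
\begin{aligned}
\min_{x,y}
&&&
\max_{i,j}\,(c_{ij}+x_{j}-y_{i});
\\
\text{s.t.}
&&&
y_{i}-d_{ij}\leq x_{j},
\quad
g_{j}\leq x_{j}\leq h_{j},
\quad
q_{i}\leq y_{i}\leq r_{i}
\quad\text{for all }i,j.
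\end{aligned}
\end{equation*}

The second project has time lags $a_{ij}$ and $b_{ij}$ in place of $c_{ij}$ and $d_{ij}$. The second-stage problem is to minimize $\max_{i,j}(a_{ij}+x_{j}-y_{i})$ over those optimal solutions of the first-stage problem that satisfy $y_{i}-b_{ij}\leq x_{j}$ for all $i,j$.

\section{Tropical algebra}
\label{s:algebra}

\subsection{Idempotent semifields and matrices}

Let $(\X,\oplus,\otimes,\0,\1)$ be a commutative, linearly ordered idempotent semifield in which every element has roots of all orders. Thus $a\oplus b$ is the larger of $a$ and $b$, and $a\leq b^{k}$ is equivalent to $a^{1/k}\leq b$ for $k\geq1$. The sign $\otimes$ is omitted. For scheduling one takes $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$.

Matrices are added and multiplied by the usual rules, and compared entrywise. A vector is regular if none of its entries is $\0$. The conjugate $M^{-}$ of a matrix or vector $M$ is obtained by transposing it and inverting its nonzero entries. For a square matrix $M$ of order $s$, we write
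\begin{equation*}
\tr M=\bigoplus_{i=1}^{s}M_{ii},
\qquad
\Tr(M)=\bigoplus_{l=1}^{s}\tr M^{l},
\qquad
M^{\ast}=\bigoplus_{l\geq0}M^{l}.
\end{equation*}
The Kleene star $M^{\ast}$ exists when the maximum is attained in each entry. The spectral radius of $M$ is $\bigoplus_{l=1}^{s}\tr^{1/l}(M^{l})$.

\subsection{Walks and potentials}

Consider a finite digraph with arc weights in $\X$ and a distinguished node $o$. Parallel arcs and the weight $\0$ are allowed. The weight of a walk is the product of the weights of its arcs, and the empty walk has weight $\1$. A path is a walk with no repeated node. A cycle is a nonempty closed walk that repeats no node except at its ends, and we may start it at any of its nodes.

Suppose that all cycles have weight at most $\1$. Deleting cycles then turns any walk into a path with the same ends and no smaller weight. As there are finitely many paths, among the walks from one node to another (if there are any) there is a heaviest one, which can be taken to be a path.

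A \emph{potential} assigns a scalar $z_{a}\ne\0$ to each node $a$, so that $z_{o}=\1$ and
\begin{equation}
wz_{b}\leq z_{a}
\quad\text{for each arc $a\to b$ of weight $w$.}
\label{e:potential}
\end{equation}

The next statement is the classical criterion mentioned in the introduction.

\begin{proposition}
\label{P:potential}
Suppose that an arc of nonzero weight leads from $o$ to every other node.
\begin{enumerate}[(i)]
\item
If a potential exists, then every closed walk has weight at most $\1$.
\item
If every cycle has weight at most $\1$, then there is a greatest potential. It is given by $\bar{z}_{a}=\pi_{a}^{-1}$, where $\pi_{a}$ is the greatest weight of a walk from $o$ to $a$.
\end{enumerate}
\end{proposition}
\begin{proof}
Chaining the inequalities \eqref{e:potential} shows that any potential satisfies $wz_{b}\leq z_{a}$ for each \emph{walk} of weight $w$ from $a$ to $b$. The case $a=b$ gives (i).

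In (ii), we have $\pi_{o}=\1$ and $\pi_{a}\ne\0$. Appending an arc $a\to b$ of weight $w$ to a heaviest walk from $o$ to $a$ gives $\pi_{a}w\leq\pi_{b}$, which is \eqref{e:potential} for $\bar{z}$. Any potential $z$ satisfies $\pi_{a}z_{a}\leq z_{o}=\1$ by chaining, and so $z\leq\bar{z}$.
\end{proof}

\section{Solution of two-stage scheduling problem}
\label{s:solution}

In tropical notation, the first-stage problem is to find regular $x\in\X^{n}$ and $y\in\X^{m}$ that solve
\begin{equation}
\min\ y^{-}Cx;
\qquad\text{s.t.}\quad
q\leq y\leq r,
\quad
D^{-}y\oplus g\leq x\leq h.
\label{e:first}
\end{equation}
If its minimum is $\mu\ne\0$, then a feasible pair is optimal exactly when $y_{i}^{-1}c_{ij}x_{j}\leq\mu$ for all $i,j$, that is, when $\mu^{-1}Cx\leq y$. Put $C_{1}=\mu^{-1}C$ and $E=B^{-}\oplus D^{-}$; the latter matrix is called $D_{1}^{-}$ in \cite{KS}. The second-stage problem is then to find regular $x$ and $y$ that solve
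\begin{equation}
\min\ y^{-}Ax;
\qquad\text{s.t.}\quad
C_{1}x\oplus q\leq y\leq r,
\quad
Ey\oplus g\leq x\leq h.
\label{e:second}
\end{equation}

We solve \eqref{e:second} for arbitrary $C_{1}\in\X^{m\times n}$ and $E\in\X^{n\times m}$, so that \eqref{e:first} becomes a special case. The vectors $h$ and $r$ are regular throughout. As in \cite{KS}, we set
\begin{equation*}
P=AE,
\qquad
Q=C_{1}E,
\qquad
R=EA,
\qquad
S=EC_{1}.
\end{equation*}

\subsection{Digraph of constraints}

Let $\Gamma$ be the digraph with nodes $o,X_{1},\ldots,X_{n},Y_{1},\ldots,Y_{m}$ and one arc for each scalar constraint in \eqref{e:second}:
\begin{equation*}
\begin{array}{c|cccccc}
\text{arc}
& Y_{i}\to X_{j} & X_{j}\to Y_{i} & X_{j}\to o & Y_{i}\to o & o\to X_{j} & o\to Y_{i}
\\
\hline
\text{weight}
& (C_{1})_{ij} & E_{ji} & g_{j} & q_{i} & h_{j}^{-1} & r_{i}^{-1}
\end{array}
\end{equation*}
For $\theta\ne\0$, let $\Gamma_{\theta}$ be $\Gamma$ together with the \emph{objective arcs} $Y_{i}\to X_{j}$ of weight $\theta^{-1}a_{ij}$.

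Place the value $x_{j}$ at $X_{j}$ and the value $y_{i}$ at $Y_{i}$. By \eqref{e:potential}, the potentials of $\Gamma$ are the feasible pairs $(x,y)$, and the potentials of $\Gamma_{\theta}$ are the feasible pairs with $y^{-}Ax\leq\theta$. Proposition~\ref{P:potential} applies to both digraphs, since $h$ and $r$ are regular.

Let $U$ be any product of $l$ factors, each equal to $P$ or $Q$, and let $V$ be any product of $l$ factors, each equal to $R$ or $S$. An empty product is the identity matrix. We call the expressions
\begin{equation}
\tr U\ \ (l\geq1),
\qquad
(r^{-}C_{1}\oplus h^{-})Vg,
\qquad
(h^{-}E\oplus r^{-})Uq,
\qquad
r^{-}AVg
\label{e:terms}
\end{equation}
\emph{terms of length $l$}. The \emph{degree} of a term is the number of times that $A$ occurs in it. This is the number of factors $P$ or $R$, plus one for terms of the last kind.

Take a term $\tau$ of degree $k$, and write it out in the entries of $A$, $C_{1}$, $E$, $g$, $q$, $h^{-}$ and $r^{-}$. By the table, each monomial of $\theta^{-k}\tau$, read from left to right, is the weight of a closed walk in $\Gamma_{\theta}$ with $k$ objective arcs. We say that $\tau$ \emph{lists} these walks. Thus $\tau\leq\theta^{k}$ holds if and only if all walks listed by $\tau$ have weight at most $\1$.

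\begin{lemma}
\label{L:cycles}
Every cycle of $\Gamma_{\theta}$ is listed by a term of length at most $p=\min(m,n)$.
\end{lemma}
\begin{proof}
Away from $o$, a cycle alternates between $X$-nodes and $Y$-nodes. A piece $Y\to X\to Y$ corresponds to a factor $P$ if it uses an objective arc, and to a factor $Q$ otherwise. In the same way, a piece $X\to Y\to X$ corresponds to $R$ or $S$. There are three cases.
\begin{itemize}
\item
The cycle avoids $o$. Started at a $Y$-node, it consists of $l\geq1$ pieces $Y\to X\to Y$. It is listed by a term of the first kind in \eqref{e:terms}.
\item
The cycle enters $o$ from a $Y$-node. Started at $o$, it reaches its first $Y$-node through $r^{-}$ or $h^{-}E$, continues with $l\geq0$ pieces $Y\to X\to Y$, and ends with $q$. It is listed by a term of the third kind.
\item
The cycle enters $o$ from an $X$-node. Started at $o$, it reaches its first $X$-node through $h^{-}$, $r^{-}C_{1}$ or $\theta^{-1}r^{-}A$, continues with $l\geq0$ pieces $X\to Y\to X$, and ends with $g$. It is listed by a term of the second or the fourth kind.
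\end{itemize}
In each case, the initial and middle nodes of the pieces are $l$ distinct $X$-nodes and $l$ distinct $Y$-nodes. Hence $l\leq p$.
\end{proof}

\subsection{Solution of second-stage problem}

If $\Tr(Q)\leq\1$, then, by the first case of the lemma, the cycles of $\Gamma$ that avoid $o$ have weight at most $\1$. The stars $Q^{\ast}$ and $S^{\ast}$ then exist, since their entries are the greatest weights of walks that avoid $o$ and join two $Y$-nodes or two $X$-nodes. If $\Tr(Q)>\1$, condition \eqref{e:feasible} below is understood to fail.

We can now prove the main theorem of \cite[Section~4.2]{KS}.

\begin{theorem}
\label{T:main}
Let $h$ and $r$ be regular, let $A$ be nonzero, and put $p=\min(m,n)$.
\begin{enumerate}[(i)]
\item
Problem \eqref{e:second} has a feasible pair if and only if
\begin{equation}
\Tr(Q)
\oplus
(h^{-}E\oplus r^{-})Q^{\ast}q
\oplus
(r^{-}C_{1}\oplus h^{-})S^{\ast}g
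\leq
\1.
\label{e:feasible}
\end{equation}
\item
Assume \eqref{e:feasible}, and define, with all $i_{0},\ldots,i_{k}$ nonnegative integers,
\begin{equation}
\begin{aligned}
\eta
={}&
\bigoplus_{k=1}^{p}\ \bigoplus_{i_{0}+\cdots+i_{k}\leq p-k}
\tr^{1/k}(Q^{i_{0}}PQ^{i_{1}}\cdots PQ^{i_{k}})
\\
\oplus{}&
\bigoplus_{k=1}^{p}\ \bigoplus_{i_{0}+\cdots+i_{k}\leq p-k}
\bigl((r^{-}C_{1}\oplus h^{-})S^{i_{0}}RS^{i_{1}}\cdots RS^{i_{k}}g\bigr)^{1/k}
\\
\oplus{}&
\bigoplus_{k=1}^{p}\ \bigoplus_{i_{0}+\cdots+i_{k}\leq p-k}
\bigl((h^{-}E\oplus r^{-})Q^{i_{0}}PQ^{i_{1}}\cdots PQ^{i_{k}}q\bigr)^{1/k}
\\
\oplus{}&
\bigoplus_{k=0}^{p}\ \bigoplus_{i_{0}+\cdots+i_{k}\leq p-k}
\bigl(r^{-}AS^{i_{0}}RS^{i_{1}}\cdots RS^{i_{k}}g\bigr)^{1/(k+1)}.
\end{aligned}
\label{e:eta}
\end{equation}
For $\theta\ne\0$, a feasible pair with $y^{-}Ax\leq\theta$ exists if and only if $\eta\leq\theta$. In particular, the minimum in \eqref{e:second} equals $\eta$ whenever $\eta\ne\0$, and this is always so if $g$ is regular.
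\item
If \eqref{e:feasible} holds and $\eta\ne\0$, then the optimal pairs are exactly
\begin{equation}
\begin{aligned}
x&=(\eta^{-1}R\oplus S)^{\ast}(u\oplus Ev),
\\
y&=(\eta^{-1}P\oplus Q)^{\ast}((\eta^{-1}A\oplus C_{1})u\oplus v),
\end{aligned}
\label{e:xy}
\end{equation}
where $u$ and $v$ range over the regular vectors with
\begin{equation}
\begin{aligned}
g&\leq u\leq
\bigl((h^{-}\oplus r^{-}(\eta^{-1}A\oplus C_{1}))(\eta^{-1}R\oplus S)^{\ast}\bigr)^{-},
\\
q&\leq v\leq
\bigl((h^{-}E\oplus r^{-})(\eta^{-1}P\oplus Q)^{\ast}\bigr)^{-}.
\end{aligned}
\label{e:uv}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
For $\theta\ne\0$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item
$\Gamma_{\theta}$ has a potential;
\item
$\tau\leq\theta^{\deg\tau}$ for all terms $\tau$;
\item
$\tau\leq\theta^{\deg\tau}$ for all terms $\tau$ of length at most $p$.
\end{enumerate}
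Indeed, (a) implies (b) by Proposition~\ref{P:potential}(i), (b) contains (c), and (c) implies (a) by Lemma~\ref{L:cycles} and Proposition~\ref{P:potential}(ii). The same argument works for $\Gamma$ and the terms of degree zero, since the walks of $\Gamma$ are those with no objective arc.

\smallskip
(i) The left side of \eqref{e:feasible} is a sum of terms of degree zero, and it includes all such terms of length at most $p$. So, in the version for $\Gamma$, condition \eqref{e:feasible} follows from (b) and implies (c). It is therefore equivalent to feasibility.

\smallskip
(ii) A product of factors $P$ and $Q$ in which $P$ occurs $k$ times has the form $Q^{i_{0}}PQ^{i_{1}}\cdots PQ^{i_{k}}$, and it has $k+i_{0}+\cdots+i_{k}$ factors. The same holds for $R$ and $S$. Hence \eqref{e:eta} is the sum of $\tau^{1/\deg\tau}$ over all terms $\tau$ of positive degree and length at most $p$. Given \eqref{e:feasible}, statement (c) thus reads $\eta\leq\theta$, which proves the first claim.

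As $A$ is nonzero, each feasible pair has a nonzero objective value, and this value is at least $\eta$ by the first claim. If $\eta\ne\0$, the choice $\theta=\eta$ shows that the bound is attained. If $g$ is regular, then $\eta\geq r^{-}Ag>\0$.

\smallskip
(iii) Put $K=\eta^{-1}A\oplus C_{1}$, so that $EK=\eta^{-1}R\oplus S$ and $KE=\eta^{-1}P\oplus Q$. The optimal pairs are the potentials of $\Gamma_{\eta}$, that is, the regular solutions of
\begin{equation}
Kx\leq y,
\qquad
Ey\leq x,
\qquad
(g,q)\leq(x,y)\leq(h,r).
\label{e:optimal}
\end{equation}
By (ii) there is such a pair, so all cycles of $\Gamma_{\eta}$ have weight at most $\1$, and $(EK)^{\ast}$ and $(KE)^{\ast}$ exist. A heaviest walk from $o$ need not return to $o$. The greatest weights of walks from $o$ to the $X$-nodes and to the $Y$-nodes are therefore the entries of
\begin{equation*}
(h^{-}\oplus r^{-}K)(EK)^{\ast}
\qquad\text{and}\qquad
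(h^{-}E\oplus r^{-})(KE)^{\ast}.
\end{equation*}
By Proposition~\ref{P:potential}(ii), the upper bounds in \eqref{e:uv} form the greatest optimal pair, which we denote by $(\bar{x},\bar{y})$.

Write \eqref{e:xy} as $(x,y)=\Phi(u,v)$, where
\begin{equation*}
\Phi(u,v)=\bigl((EK)^{\ast}(u\oplus Ev),\ (KE)^{\ast}(Ku\oplus v)\bigr).
\end{equation*}
The map $\Phi$ is monotone, and $\Phi(u,v)\geq(u,v)$. It fixes every optimal pair, because $Kx\leq y$ and $Ey\leq x$ imply $EKx\leq x$ and $KEy\leq y$. So every optimal pair lies in the box \eqref{e:uv} and is its own image.

Conversely, let $(x,y)=\Phi(u,v)$ for regular $u$ and $v$ that satisfy \eqref{e:uv}. Then
\begin{equation*}
(g,q)\leq(u,v)\leq(x,y)\leq\Phi(\bar{x},\bar{y})=(\bar{x},\bar{y})\leq(h,r),
\end{equation*}
and in particular $x$ and $y$ are regular. Since $K(EK)^{l}=(KE)^{l}K$ and $E(KE)^{l}=(EK)^{l}E$, we also have
\begin{equation*}
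Kx=(KE)^{\ast}(Ku\oplus KEv)\leq y,
\qquad
Ey=(EK)^{\ast}(EKu\oplus Ev)\leq x.
\end{equation*}
Thus $(x,y)$ satisfies \eqref{e:optimal}.
\end{proof}

In \cite{KS}, the inequality $\eta>\0$ is stated as a conclusion, with no assumption on $g$. By (ii), it is correct for the scheduling problem, where the release times $g_{j}$ are real numbers. The following example over $\mathbb{R}_{\max,+}$ shows that it can fail in general.

Let $m=n=2$. Let the only finite entries of $A,B,C,D$ be $a_{11}=b_{22}=c_{22}=d_{22}=0$, and take $g=q=(-\infty,-\infty)^{T}$ and $h=r=(0,0)^{T}$. Then $\mu=0$, and the second stage minimizes $x_{1}-y_{1}$ subject to $x_{1}\leq0$, $y_{1}\leq0$ and $x_{2}=y_{2}\leq0$. This problem is feasible and unbounded below, and $\eta=-\infty$.

Since the original statement asserts that $\eta>\0$, the condition $\eta\ne\0$ excludes only cases in which that statement is false. Part (ii) describes these cases too: the objective can be made at most any nonzero $\theta$.

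\subsection{Solution of first-stage problem}

The first stage, which has its own proof in \cite{KS}, now needs no separate argument.

\begin{corollary}
\label{C:first}
Let $h$ and $r$ be regular and let $C$ be nonzero. Problem \eqref{e:first} has a feasible pair if and only if $h^{-}g\oplus(h^{-}D^{-}\oplus r^{-})q\leq\1$. In this case, its minimum is
\begin{multline*}
\mu
=
\bigoplus_{k=1}^{p}
\bigl(\tr(CD^{-})^{k}\oplus h^{-}(D^{-}C)^{k}g\oplus(h^{-}D^{-}\oplus r^{-})(CD^{-})^{k}q\bigr)^{1/k}
\\
\oplus
\bigoplus_{k=0}^{p}
\bigl(r^{-}C(D^{-}C)^{k}g\bigr)^{1/(k+1)},
\end{multline*}
provided that $\mu\ne\0$, which is always so if $g$ is regular.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{T:main} with $C$ in place of $A$, with $E=D^{-}$, and with the zero matrix as $C_{1}$. Then $Q$ and $S$ are zero, and only the summands with $i_{0}=\cdots=i_{k}=0$ remain in \eqref{e:eta}.
\end{proof}

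The traces in this formula together give the common spectral radius of $CD^{-}$ and $D^{-}C$, which is how they are written in \cite{KS}.

\section{Overall solution and computational complexity}
\label{s:complexity}

In this section $\X=\mathbb{R}_{\max,+}$. Cutting a closed walk only at its objective arcs leads to a more compact expression for $\eta$. This is the usual way to eliminate arcs without delay from a timed event graph \cite{BCOQ}.

\begin{proposition}
\label{P:radius}
Under the hypotheses of Theorem~\ref{T:main}, assume \eqref{e:feasible} and define the $(n\times m)$-matrix
\begin{equation*}
W=S^{\ast}E\oplus S^{\ast}(g\oplus Eq)(h^{-}E\oplus r^{-})Q^{\ast}.
\end{equation*}
Then $\eta=\bigoplus_{k=1}^{p}\tr^{1/k}((AW)^{k})$. In other words, $\eta$ is the spectral radius of whichever of $AW$ and $WA$ has order $p$.
\end{proposition}
\begin{proof}
A path from $X_{j}$ to $Y_{i}$ in $\Gamma$ either avoids $o$ or passes through it once. The two summands of $W$ give the greatest weights of walks of these two kinds. Hence $W_{ji}$ is the greatest weight of any walk from $X_{j}$ to $Y_{i}$ in $\Gamma$. It follows that, for $k\geq1$, the scalar $\theta^{-k}\tr(AW)^{k}$ is the greatest weight of a closed walk in $\Gamma_{\theta}$ with $k$ objective arcs.

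A cycle has at most $p$ objective arcs, and the cycles with none have weight at most $\1$. By Proposition~\ref{P:potential}, $\Gamma_{\theta}$ has a potential if and only if $\bigoplus_{k=1}^{p}\tr^{1/k}((AW)^{k})\leq\theta$. This holds for every real $\theta$, so comparison with Theorem~\ref{T:main}(ii) gives the formula. Finally, $\tr(AW)^{k}=\tr(WA)^{k}$.
\end{proof}

We use two standard algorithms, each of which takes $O(p^{3})$ operations on a matrix $M$ of order $p$. The Floyd--Warshall algorithm decides whether $\Tr(M)\leq\1$ and, if so, returns $M^{\ast}$ \cite{Butkovic}. Karp's algorithm \cite{Karp} returns the spectral radius. For $m\leq n$, problem \eqref{e:second} is solved in three steps.
\begin{enumerate}
\item
Compute $Q$, test whether $\Tr(Q)\leq\1$, and compute $Q^{\ast}$. Check \eqref{e:feasible} using $S^{\ast}=I\oplus EQ^{\ast}C_{1}$, which allows $S^{\ast}$ to be applied to a vector in $O(mn)$ operations.
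\item
Form $W$ using $S^{\ast}E=EQ^{\ast}$, and find $\eta$ as the spectral radius of $AW$.
\item
If $\eta\ne\0$, compute $(KE)^{\ast}$ for $K=\eta^{-1}A\oplus C_{1}$. Using $(EK)^{\ast}=I\oplus E(KE)^{\ast}K$, evaluate the bounds \eqref{e:uv}, and then \eqref{e:xy} for any chosen $u$ and $v$.
\end{enumerate}

Each step takes $O(m^{2}n)$ operations. For $n<m$, we work with $S$, $WA$ and $EK$ instead, using $Q^{\ast}=I\oplus C_{1}S^{\ast}E$ and $(KE)^{\ast}=I\oplus K(EK)^{\ast}E$. The test $\Tr(Q)\leq\1$ becomes $\Tr(S)\leq\1$, as both say that the cycles of $\Gamma$ avoiding $o$ have weight at most $\1$.

The first stage is a special case of the second. The whole problem is therefore solved in $O(mn\min(m,n))$ operations, whereas the bound in \cite{KS} is $O(m^{2}n^{2}\max(m,n))$. For $m=n$, this is $O(n^{3})$ in place of $O(n^{5})$. Once $\eta$ is recognized as an optimal cycle ratio, general algorithms such as that of \cite{HO} also give a cubic bound in the square case.

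\section{Discussion}

The proof of Theorem~\ref{T:main} shares with \cite{KS} the first step of bounding the objective by a parameter. After that, it needs only Proposition~\ref{P:potential} and Lemma~\ref{L:cycles}. The node $o$ turns the bounds on the variables into ordinary arcs, so the general solution of a double vector inequality is not required. Counting the nodes of a cycle replaces the results on traces and Kleene stars of skew block diagonal matrices. Keeping the objective arcs separate from the others means that no power of a matrix binomial is ever expanded.

The argument also explains why the optimal value can be written in such different ways. Any family of closed walks that contains all cycles yields a correct formula. For instance, $p$ may be replaced in \eqref{e:eta} by any larger integer.

Finally, the optimal set \eqref{e:optimal} has the same form as the feasible set in \eqref{e:second}. Theorem~\ref{T:main} can thus be applied repeatedly to any number of projects in lexicographic order, at the same cost for each stage.

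\begin{thebibliography}{99}

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat.
\emph{Synchronization and Linearity}.
Wiley, Chichester, 1992.

\bibitem{Butkovic}
P.~Butkovi\v{c}.
\emph{Max-linear Systems: Theory and Algorithms}.
Springer, London, 2010.

\bibitem{Gallai}
T.~Gallai.
Maximum-Minimum S\"atze \"uber Graphen.
\emph{Acta Math. Acad. Sci. Hungar.}, 9:395--434, 1958.

\bibitem{HO}
M.~Hartmann and J.~B. Orlin.
Finding minimum cost to time ratio cycles with small integral transit times.
\emph{Networks}, 23:567--574, 1993.

\bibitem{Karp}
R.~M. Karp.
A characterization of the minimum cycle mean in a digraph.
\emph{Discrete Math.}, 23:309--311, 1978.

\bibitem{Krivulin14}
N.~Krivulin.
A constrained tropical optimization problem: complete solution and application example.
In \emph{Tropical and Idempotent Mathematics and Applications}, Contemp. Math. 616, pages 163--177. AMS, 2014.
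arXiv:1305.1454.

\bibitem{Krivulin17}
N.~Krivulin.
Direct solution to constrained tropical optimization problems with application to project scheduling.
\emph{Comput. Manag. Sci.}, 14:91--113, 2017.
arXiv:1501.07591.

\bibitem{KS}
N.~Krivulin and S.~Sergeev.
Minimizing maximum lateness in two-stage projects by tropical optimization.
\emph{Kybernetika}, 58(5):816--841, 2022.
arXiv:2108.06425.

\bibitem{Lawler}
E.~L. Lawler.
Optimal cycles in graphs and the minimal cost-to-time ratio problem.
Technical Report UCB/ERL M343, University of California, Berkeley, 1972.

\bibitem{NSZ}
K.~Neumann, C.~Schwindt, and J.~Zimmermann.
\emph{Project Scheduling with Time Windows and Scarce Resources}.
Springer, Berlin, 2nd edition, 2003.

\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang.
Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games.
arXiv:2009.12930.

\bibitem{Schrijver}
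A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, Berlin, 2003.

\end{thebibliography}

\end{document}
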